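# Empirical Sensitivity Without Assumptions: A Square-Root Law for Input-Adaptive Pruning with Applications to (max,+) Products

Claude

*Autonomous unpublished manuscript*

## Abstract

On any one input, a few edges suffice to approximate each neuron of a network, but finding them seems to require reading every weight. We show that it does not. Suppose an oracle that sees all $N$ weights keeps the largest contributions to each neuron, at most $K$ edges in total, where $K$ is at least the number of neurons. We reproduce its choice exactly, on every input, with a sketch of $O(\sqrt{NK})$ words and $O(\sqrt{NK})$ weight reads. For weights stored as a dense array, this trade-off is optimal up to the word size. It follows that every ReLU network with $\eta$ neurons can be evaluated with entrywise relative backward error $\varepsilon$ from $\widetilde O(\sqrt{N\eta}/\varepsilon)$ words, with no assumption on the weights or the data. The method rests on the observation that whether an edge exceeds its empirical sensitivity does not depend on its weight. It also computes online $(\max,+)$ matrix-vector products with $O(n^{3/2})$ cell probes, a bound previously known for Boolean matrices.

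## 1 Introduction

Evaluating a large network on one input requires moving all of its weights through memory. Pruning reduces this cost, and one would like to know that it preserves the output. Baykal et al. (2019) gave a guarantee of this kind. They define the *empirical sensitivity* of an edge as its largest relative contribution over a few calibration inputs, and they sample edges accordingly. The resulting network approximates the original entry by entry on most inputs. The proof needs two distributional assumptions. The first ensures that a new input rarely makes an edge much more important than the calibration inputs did.

No fixed sparse network can dispense with such an assumption. Take one layer with positive weights and a uniformly random standard basis vector as input. The output on the $j$-th basis vector is entrywise accurate only if all of column $j$ survives. Success probability $1-\delta$ therefore requires a $1-\delta$ fraction of the weights.

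The natural alternative is to choose the edges separately for each input. A good choice always exists: sample each neuron's edges in proportion to their contributions on that input. The difficulty is that these contributions depend on the weights we are trying not to read.

We show that empirical sensitivity resolves this difficulty. The relative contribution of an edge is its weight times a factor that depends only on the activations and on the receiving neuron's scale. When we compare a new input with the calibration inputs, the weight cancels. The edges on which calibration fails can thus be located before their weights are read. With $t$ calibration inputs, they form an $O(1/t)$ fraction of the network, while the edges that mattered during calibration number at most $tK$. Balancing the two gives $\sqrt{NK}$.

Our contributions are as follows.

1. Order-statistic bounds for empirical sensitivity that need no distributional assumption. They cover random inputs, arbitrary input streams, and all inputs at once.
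2. An algorithm that exactly reproduces input-specific pruning of density $\rho$ while touching an $O(\sqrt\rho)$ fraction of the memory (Theorem 5).
3. An entrywise guarantee for every ReLU network on every input (Theorem 7 and Corollary 8).
4. A lower bound showing that the square root is necessary (Theorem 9).
5. A data structure for general $(\max,+)$ matrix-vector products with $O(n^{3/2})$ cell probes (Corollary 10).

The resource we save is memory access. Our efficient variants perform polylogarithmically more arithmetic than a dense pass, not less.

## 2 Related Work

**Coresets and provable pruning.** Sensitivity sampling originates with Langberg and Schulman (2010). Baykal et al. (2019, 2022) and Liebenwein et al. (2020) apply an empirical version to edges and filters under distributional assumptions. When those assumptions hold, their networks can be smaller than our sketch. Mussay et al. (2020) avoid such assumptions, but obtain an additive error that depends on norm bounds. All of these methods output one fixed network.

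**Input-adaptive sparsity.** Liu et al. (2023) observe that large models are sparse on individual inputs, and they train predictors to find the active parts. Alizadeh et al. (2024) use such predictors to fetch fewer weights from slow storage. The predictors have no worst-case guarantee. The sampling method of Cohen and Lewis (1999) finds the large entries of a nonnegative product, but it does not give relative accuracy on small entries.

**Online matrix-vector multiplication.** For Boolean $n\times n$ matrices, Larsen and Williams (2017) answer queries with $O(n^{7/4})$ cell probes by storing a list of all-zero submatrices. Chakraborty, Kamma and Larsen (2018) improve this to $\widetilde O(n^{3/2})$. They also prove a matching trade-off when the matrix is stored verbatim. These are the closest predecessors of our result, and our calibration inputs play the role of their submatrices. The same square root appears in the disjointness protocol of Babai, Frankl and Simon (1986).

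The Boolean argument adds submatrices greedily, and it terminates because an entry needs to be covered only once. With weights, the bound on an entry can improve many times, so that argument does not apply. Hu and Polak (2024) extend subquadratic probe bounds to several non-Boolean products, but not to the general $(\max,+)$ product. For that product, Cairo, Farina and Rizzi (2016) save a logarithmic factor. Backurs and Tzamos (2017) save $2^{\Omega(\sqrt{\log n})}$ when the matrix has few distinct entries. The subcubic algorithm of Alman and Vassilevska Williams (2026) concerns the offline product. We know of no earlier $n^{2-\Omega(1)}$ probe bound in polynomial space for the general online problem.

**Tools.** Lemma 3 is the stable-committee theorem of Jiang, Munagala and Wang (2020), with edges as voters and inputs as candidates. We include a short proof. Lemma 4 combines the window sampler of Babcock, Datar and Motwani (2002) with a counting argument from the study of sortedness (Gopalan et al., 2007). Our best-first search follows the threshold algorithm of Fagin, Lotem and Naor (2003). Our estimator is a dyadic form of priority sampling (Duffield, Lund and Thorup, 2007).

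## 3 Problem Definition

### 3.1 Networks and the Memory Model

A network has layers $1,\dots,L$ of widths $\eta^1,\dots,\eta^L$ and parameters $\theta=(W^2,\dots,W^L)$, with biases absorbed into the weights. On input $a^1$ it computes $z^\ell=W^\ell a^{\ell-1}$ and $a^\ell=\max(z^\ell,0)$, and it outputs $f_\theta(a^1)=z^L$. Let $\eta=\sum_{\ell=1}^L\eta^\ell$, and let $N$ be the number of weights. For a single $m\times n$ layer, $N=mn$. We write $u\in(1\pm\varepsilon)v$ if $|u_i-v_i|\le\varepsilon|v_i|$ for every entry $i$.

The weights are stored as a dense array, and one *read* returns one weight. An algorithm may also keep a *sketch*, whose size is measured in words. A word holds a weight, an index or a query coordinate. The sketch size plus the number of reads bounds the stored data touched on one input.

### 3.2 The Selection Problem

We work with logarithms. Let $A\in\mathbb R^{m\times n}$ be a matrix whose entry $A_{ij}$ is determined by the weight of edge $(i,j)$. A *query* is a vector $x\in\mathcal V^n$, where $\mathcal V\subset\mathbb R$ is finite. The *score* of edge $(i,j)$ is $A_{ij}+x_j$.

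The main example is $A_{ij}=\log|w_{ij}|$ and $x_j=\log|a_j|$, with $\log 0$ replaced by a very negative number. The scores then order the contributions $|w_{ij}a_j|$.

We break ties by adding $j\kappa$ to $x_j$ for a tiny $\kappa>0$, which an implementation carries symbolically. The scores within each row are then distinct.

**Definition 1 (Greedy rule).** A greedy rule is a deterministic procedure that knows $x$ and $i$, is shown the edges of row $i$ in decreasing order of score, and decides when to stop. It takes at least one edge. Let $\mathrm{Top}(x)$ be the set of edges taken over all rows. The rule has *budget* $K$ if $|\mathrm{Top}(x)|\le K$ for every query $x$.

For example, the top-$k$ rule has budget $mk$. The *selection problem* is to return $\mathrm{Top}(x)$ together with the weights of its edges.

## 4 Method

### 4.1 Calibration

Let $\tau_i(x)$ be the score of the last edge taken in row $i$, and define
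$$h_{ij}(x)=x_j-\tau_i(x).$$
The quantity $A_{ij}+h_{ij}(x)$ is the logarithm of the edge's importance relative to the cutoff of its row. Thus
$$(i,j)\in\mathrm{Top}(x)\iff A_{ij}+h_{ij}(x)\ge0.\tag{1}$$

The sketch consists of $t$ batches $\mathcal S_1,\dots,\mathcal S_t$ of calibration queries. For each calibration query $y$ it stores $y$, the set $\mathrm{Top}(y)$ and the weights of that set. This takes $O(K+n)$ words and determines every $h_{ij}(y)$. The union of the sets $\mathrm{Top}(y)$ is the *core* $\mathcal C$.

**Definition 2 (Exposed edge).** For $0\le p\le t$, let
$$s^p_{ij}=\max\{h_{ij}(y):y\in\mathcal S_1\cup\dots\cup\mathcal S_p\},$$
where $\max\emptyset=-\infty$. A query $x$ *$p$-exposes* edge $(i,j)$ if $h_{ij}(x)>s^p_{ij}$. Let $X_p(x)$ be the number of edges that $x$ $p$-exposes.

The sum $A_{ij}+s^t_{ij}$ is the logarithm of an empirical sensitivity. An edge is $t$-exposed exactly when its importance exceeds that sensitivity, and $A_{ij}$ has cancelled from the comparison.

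### 4.2 Lazy Selection

We do not know $\tau_i(x)$ in advance, so we cannot list the exposed edges directly. Algorithm 1 instead keeps an upper bound on every score and always refines the largest.

> **Algorithm 1: LazySelect$(x)$.** For each row $i$:
>
> 1. Put the edges of the row in a heap. An edge in $\mathcal C$ is *known*, and its key is its score. Every other edge is at *stage* $0$ with key $+\infty$.
> 2. Until the rule stops, remove an edge $(i,j)$ of largest key, preferring known edges in ties.
>    - If it is known, show it to the rule.
>    - If it is at stage $p<t$, reinsert it at stage $p+1$ with key $x_j-s^{p+1}_{ij}$.
>    - If it is at stage $t$, **read its weight** and reinsert it as known, with its score as key.

### 4.3 Sampling Edges by Selection

Importance sampling reduces to selection on randomly shifted scores. For $c\neq0$, let $\mathrm{ex}(c)=\lfloor\log_2|c|\rfloor$. Let $\mathrm{ex}(0)$ be a very negative integer, specified in Appendix A.4.

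> **Algorithm 2: AdaptiveNet$(a^1,\varepsilon,\delta)$.** Set $k=\lceil44\,\varepsilon^{-2}\ln(8\eta/\delta)\rceil$, $\Gamma=\lceil\log_2(\eta/\delta)\rceil$ and $\hat a^1=a^1$. For $\ell=2,\dots,L$, with $w=W^\ell$ and $\hat a=\hat a^{\ell-1}$:
>
> 1. Draw independent integers $G_j\ge0$ with $\Pr(G_j\ge g)=2^{-g}$ for $g=0,1,\dots$, and cap them at $\Gamma$.
> 2. Run LazySelect with the top-$k$ rule on $A_{ij}=\mathrm{ex}(w_{ij})$ and $x_j=\mathrm{ex}(\hat a_j)+G_j$. A row shorter than $k$ is taken whole.
> 3. For each neuron $i$, let $J$ be the set of returned columns with $w_{ij}\hat a_j\ne0$, and let $e_j=\mathrm{ex}(w_{ij})+\mathrm{ex}(\hat a_j)$. If $|J|<k$, set $\hat z^\ell_i=\sum_{j\in J}w_{ij}\hat a_j$. Otherwise set
> $$\lambda=1+\min_{j\in J}(e_j+G_j),\qquad \hat z^\ell_i=\sum_{j\in J:\;e_j+G_j\ge\lambda}w_{ij}\hat a_j\max\{1,2^{\lambda-e_j}\}.$$
> 4. Set $\hat a^\ell=\max(\hat z^\ell,0)$.
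>
> Return $\hat z^L$.

## 5 Analysis

This section states the guarantees. The proofs are in Appendix A.

### 5.1 Only Exposed Edges Are Read

**Lemma 1 (Lazy selection).** For any calibration batches, Algorithm 1 returns $\mathrm{Top}(x)$. Every edge removed from the heap at stage $p$ is $p$-exposed. In particular, the algorithm makes at most $X_t(x)$ reads.

Poor calibration can therefore increase the cost, but it cannot change the answer.

### 5.2 Order Statistics Without Assumptions

The next three lemmas hold for any $N$ real functions $h_e$ on a finite set of queries. They replace the first assumption of Baykal et al. (2019).

**Lemma 2 (Random queries).** Suppose each batch is a single query, and these queries and $x$ are i.i.d. Then $\mathbb E\,X_p(x)\le N/(p+1)$.

**Lemma 3 (All queries).** For every $t\ge1$ there is a set of at most $t$ calibration queries such that $X_t(x)\le24N/t$ for every $x$.

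For a stream of queries, we let the sketch calibrate itself. Each of the $t$ batches gives every arriving query an independent uniform priority in $[0,1]$. A query joins the batch once it has been answered, and it leaves when a later query with higher priority joins. Only the ranks of the priorities matter.

**Lemma 4 (Arbitrary streams).** Suppose each $h_e$ takes at most $R$ values. For every sequence of queries $x^{(1)},\dots,x^{(T)}$ and every $p\le t$,
$$\mathbb E\sum_{u=1}^T X_p(x^{(u)})\le N\Big(R+\frac T{p+1}\Big).$$
At any time, each batch has expected size at most $1+\ln T$.

### 5.3 The Square-Root Law

**Theorem 5 (Square-root law).** Fix any $m\times n$ matrix and any greedy rule with budget $K$. Let $M=K+n$ and $1\le t\le N$. Algorithm 1 solves the selection problem exactly, with the following costs.

**(a) All queries.** There is a sketch of $O(tM)$ words with which every query makes at most $24N/t$ reads.

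**(b) Random queries.** For any query distribution, $t$ independent samples give a sketch of $O(tM)$ words. A fresh query makes at most $N/(t+1)$ reads and $O(N\log^2N+tM)$ operations in expectation.

**(c) Streams.** With no preprocessing, any $T\ge2$ queries are answered with an expected sketch size of $O(tM\log T)$ words. The expected total number of reads is at most $N(R+T/(t+1))$, where $R=n|\mathcal V|^2$. For $T\ge Rt$, the expected amortized number of operations is $O((N\log N+tM)\log(NT))$. Queries may depend on earlier answers.

In particular, $t=\lceil\sqrt{N/M}\,\rceil$ makes both the sketch size and the number of reads in (a) and (b) equal to $O(\sqrt{NM})$.

Operation counts exclude the work of the rule itself. Part (a) is existential, whereas (b) and (c) are efficient.

Selection is exact, so applying the theorem to every layer introduces no error. By Cauchy–Schwarz, a network whose rules have total budget $K$ needs $O(\sqrt{N(K+\eta)})$ words and reads.

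The constants in (b) are small. Suppose a network works well when each neuron keeps its largest 1% of contributions on each input. Ten calibration inputs give a core containing at most 10% of the weights. Reading a further $1/11$ of the weights, in expectation, reproduces the pruned computation exactly.

### 5.4 Guarantees for Networks

**Lemma 6 (One neuron).** Fix $\hat a$, and let $\varepsilon\in(0,1)$ and $\varepsilon^2k\ge44$. If the $G_j$ are not capped, then Step 3 of Algorithm 2 satisfies
$$\Pr\Big(\Big|\hat z_i-\sum_jw_{ij}\hat a_j\Big|>\varepsilon\sum_j|w_{ij}\hat a_j|\Big)\le4e^{-\varepsilon^2k/44}.$$

A *$B$-bit number* has the form $\pm\mu2^e$ with integers $0\le\mu<2^B$ and $|e|\le2^B$. We treat activations as exact, since only their exponents enter the sketch.

**Theorem 7 (Network evaluation).** For every ReLU network with $B$-bit weights and all $\varepsilon,\delta\in(0,1)$, there is a sketch of
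$$O\Big(\varepsilon^{-1}\sqrt{N\eta\log(\eta/\delta)}\Big)$$
words of $O(B+\log(\eta/\delta))$ bits with the following property. On every $B$-bit input $a^1$, Algorithm 2 makes at most that many reads. With probability at least $1-\delta$, it returns $f_{\tilde\theta}(a^1)$ for some $\tilde\theta\in(1\pm\varepsilon)\theta$.

The sketch may instead be built as in Theorem 5(b) or (c), with the corresponding expected costs.

The conclusion is a componentwise backward error bound in the sense of Oettli and Prager (1964). The output is exact for weights that each differ from the true ones by a relative error of at most $\varepsilon$. These perturbed weights may depend on the input. For a network of width $n$, the cost is $\widetilde O(n^{3/2}/\varepsilon)$ per layer, with no dependence on norms and only logarithmic dependence on depth.

Relative accuracy of the output also depends on cancellation. Let $\Delta^\ell(a^1)$ be the least $\Delta\ge1$ such that $\sum_j|w^\ell_{ij}a_j^{\ell-1}|\le\Delta|z^\ell_i|$ for all $i$. This is the ratio used by Baykal et al. (2019). We assume nothing about its distribution.

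**Corollary 8 (Entrywise approximation).** Let $\Delta\ge1$. With
$$O\Big(L\Delta\,\varepsilon^{-1}\sqrt{N\eta\log(\eta/\delta)}\Big)$$
words and reads, Algorithm 2 returns a vector in $(1\pm\varepsilon)f_\theta(a^1)$ with probability at least $1-\delta$, for every input with $\prod_{\ell}\Delta^\ell(a^1)\le\Delta$. If the weights and inputs are nonnegative, $\Delta=1$ covers all inputs.

### 5.5 Lower Bound

**Theorem 9 (Optimality).** Let $mk\le P\le N/12$. Consider a randomized scheme that keeps an $r$-bit sketch, makes at most $P$ reads per query, and fails on each query with probability at most $1/(2n)$.

**(a)** If it solves top-$k$ selection for all $A\in\{0,1\}^{m\times n}$ and $x\in\{0,2\}^n$, then $rP\ge N\cdot mk/24$.

**(b)** Let $k=1$. If it returns a vector in $(1\pm\frac12)Wa$ for all $W\in\{0,1\}^{m\times n}$ and $a\in\{0,4,4^2,\dots,4^n\}^n$, then $rP\ge Nm/24$.

Both bounds hold even when the queries come from a fixed distribution known to the scheme.

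For $mk\ge n$, part (a) matches the trade-off of Theorem 5 up to the word size. For $m\ge n$ and constant $\varepsilon$, part (b) matches Theorem 7 up to logarithmic factors. A bound of the form (b) is known for Boolean products (Chakraborty, Kamma and Larsen, 2018). We give a direct proof that also covers general $k$.

### 5.6 Application to (max,+) Products

**Corollary 10.** Let $A$ be an $n\times n$ matrix of $w$-bit integers, with word size $w\ge\log_2 n$. There is a deterministic data structure that stores $A$ and $O(n^{3/2})$ further words. For any vector $x$ of $w$-bit integers, it returns $\max_j(A_{ij}+x_j)$ and a maximizer for every $i$, using $O(n^{3/2})$ cell probes in the worst case.

This is Theorem 5(a) for the top-1 rule, with the whole sketch read on each query. One step of the Viterbi algorithm is such a product. Hence exact decoding of any $n$-state hidden Markov model with finite-precision log-probabilities needs only $O(n^{3/2})$ probes per observation.

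The $(\max,+)$ product cannot be avoided in Corollary 8. If $W_{ij}=(4n)^{A_{ij}}$ and $a_j=(4n)^{x_j}$, then any vector in $(1\pm\frac12)Wa$ determines every $\max_j(A_{ij}+x_j)$.

## 6 Conclusion

Empirical sensitivity needs no distributional assumption once the edges on which it fails are read on demand. The resulting cost is the geometric mean of the dense size and the oracle's sparse size, and this is optimal for densely stored weights.

Several limitations remain. We do not reduce arithmetic, and we report no experiments. Corollary 8 is informative only when cancellation is moderate. Theorem 9 does not show that the factor $1/\varepsilon$ in Theorem 7 is necessary, and it does not apply when the weight array may be re-encoded. Whether re-encoding can beat $n^{3/2}$ is, to our knowledge, open even for Boolean matrices.

## A Proofs of the Results in Section 5

### A.1 Results of Section 5.1

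**Proof of Lemma 1.** Let $(i,j)\notin\mathcal C$. By (1), $A_{ij}<-h_{ij}(y)$ for every calibration query $y$. At every stage $p$, therefore,
$$x_j-s^p_{ij}>A_{ij}+x_j.$$
So the key of an unknown edge strictly exceeds its score, and the key of a known edge equals its score.

When a known edge is removed, its score is at least every remaining key, and hence at least every remaining score. The rule thus sees the row in the correct order, and the algorithm returns $\mathrm{Top}(x)$.

Now suppose $(i,j)$ is removed at stage $p$. The rule has not stopped, so just before the removal the heap contains some edge $(i,j')\in\mathrm{Top}(x)$, possibly with $j'=j$. Its score is at least $\tau_i(x)$. There are two cases.

- If $(i,j')$ is unknown, its key strictly exceeds $\tau_i(x)$, and the key of $(i,j)$ is at least as large.
- If $(i,j')$ is known, its key is at least $\tau_i(x)$. The key of $(i,j)$ is strictly larger, because ties favor known edges.

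In both cases $x_j-s^p_{ij}>\tau_i(x)$, which is the inequality $h_{ij}(x)>s^p_{ij}$. Each edge is read at most once, and only at stage $t$. ∎

### A.2 Results of Section 5.2

**Proof of Lemma 2.** Fix $e$. At most one of $p+1$ queries has a strictly larger value of $h_e$ than all the others. By symmetry, that query is $x$ with probability at most $1/(p+1)$. Sum over $e$. ∎

**Proof of Lemma 3.** For a tuple $S$ of queries, write $h_e(S)=\max_{y\in S}h_e(y)$. Fix a set $V$ of edges and an integer $p\ge0$. We first find a $p$-tuple that takes care of half of $V$.

Consider the finite zero-sum game in which we choose a $p$-tuple $S$ and an adversary chooses a query $x$. Our loss is $|\{e\in V:h_e(x)>h_e(S)\}|$. Against any mixed strategy of the adversary, we may draw $S$ i.i.d. from that strategy. By Lemma 2, our expected loss is then at most $|V|/(p+1)$. The minimax theorem gives a distribution $\nu$ on $p$-tuples whose expected loss is at most $|V|/(p+1)$ against every $x$.

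Let $\mu_e$ be a median of $h_e(S)$ under $\nu$, so that both $h_e(S)\le\mu_e$ and $h_e(S)\ge\mu_e$ have probability at least $1/2$. An edge with $h_e(x)>\mu_e$ contributes at least $1/2$ to the expected loss. Hence, for every $x$,
$$|\{e\in V:h_e(x)>\mu_e\}|\le\frac{2|V|}{p+1}.$$
By averaging, some tuple $S$ satisfies $h_e(S)\ge\mu_e$ for at least half of the edges in $V$. Call these edges *settled*. Once $S$ is in the calibration set, any query exposes at most $2|V|/(p+1)$ of them.

Apply this step in rounds $g=0,1,\dots$ to the edges not yet settled, with $p_g=\lfloor\frac t4(3/4)^g\rfloor$. At most $N2^{-g}$ edges enter round $g$, so the process ends. It uses at most $\sum_gp_g\le t$ queries. Any query exposes at most
$$\sum_{g\ge0}\frac{2N2^{-g}}{\frac t4(3/4)^g}=\frac{24N}t$$
edges in total. ∎

**Proof of Lemma 4.** Just before time $u$, the query of age $b$ is in a given batch exactly when it has the highest priority among the last $b$ queries. This has probability $1/b$, which gives the size bound. Moreover, for every $b<u$, the batch contains the highest-priority query among the last $b$, and that query is uniformly distributed among them.

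Fix an edge $e$ and put $v_u=h_e(x^{(u)})$. Define $q_1=0$ and
$$q_u=\max_{1\le b<u}\frac1b\,\big|\{u-b\le u'<u:\ v_{u'}\ge v_u\}\big|.$$
Using the maximizing $b$, each batch independently contains a query of value at least $v_u$ with probability at least $q_u$. So $e$ is $p$-exposed at time $u$ with probability at most $(1-q_u)^p$.

We claim that for every $\alpha\in[0,1]$,
$$|\{u:q_u\le\alpha\}|\le R+\alpha T.\tag{2}$$
Call $u$ a *record* if $q_u\le\alpha$, and let $u_1$ be the last record. Given $u_g$, let $u_{g+1}$ be the last record before $u_g$ whose value is strictly smaller than $v_{u_g}$. If there is none, set $u_{g+1}=0$ and stop.

The values along this chain strictly decrease, so the chain contains at most $R$ records. Every record strictly between $u_{g+1}$ and $u_g$ has value at least $v_{u_g}$. Since $q_{u_g}\le\alpha$, there are at most $\alpha(u_g-u_{g+1}-1)$ such records. Summing over $g$ proves (2).

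Finally, let $U$ be the minimum of $p$ independent uniform variables on $[0,1]$, with $U=1$ if $p=0$. Then $(1-q_u)^p=\Pr(q_u\le U)$ and $\mathbb EU=1/(p+1)$. By (2),
$$\sum_u(1-q_u)^p=\mathbb E\,|\{u:q_u\le U\}|\le R+\frac T{p+1}.$$
Sum over $e$. ∎

### A.3 Results of Section 5.3

**Proof of Theorem 5.** Correctness is Lemma 1, and each calibration query occupies $O(M)$ words. The bounds on reads follow from Lemma 1 together with Lemma 3 for (a), Lemma 2 for (b), and Lemma 4 for (c).

Two points need checking for (c). First, $h_{ij}(x)=x_j-x_{j'}-A_{ij'}$, where $j'$ is the last column taken in row $i$. So $h_{ij}$ takes at most $n|\mathcal V|^2$ values. Second, the answers do not depend on the priorities. After conditioning on the randomness of whoever chooses the queries, the query sequence is therefore fixed and independent of the priorities.

We now count operations. Initializing the heaps costs $O(N)$ plus $O(M)$ for each calibration query. There are at most $K\le N$ removals of known edges. By Lemma 1, there are at most $X_p(x)$ removals at stage $p$. Each costs $O(\log N+|\mathcal S_{p+1}|)$, where $\mathcal S_{t+1}=\emptyset$.

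In (b), $\sum_{p\le t}\mathbb EX_p=O(N\log N)$ and every batch has size one, which gives the stated bound.

In (c), $|\mathcal S_{p+1}|$ is independent of $X_p$ and has mean $O(\log T)$. By Lemma 4, the expected total cost of the removals is
$$O\big(N(Rt+T\log N)\log(NT)\big).$$
Initialization and batch maintenance add an expected $O(N+tM\log T)$ per query. Dividing by $T\ge Rt$ gives the stated bound.

For the last statement, $t=\lceil\sqrt{N/M}\,\rceil$ gives $N/t\le\sqrt{NM}$ and $tM\le\sqrt{NM}+M$. Since $M\le2N$, we have $M=O(\sqrt{NM})$. ∎

### A.4 Results of Section 5.4

**The range of exponents.** Let $E=L(2^{B+1}+\Gamma+\lceil\log_2\eta\rceil)$. Every weight and input is an integer multiple of $2^{-2^B}$ and has magnitude at most $2^{2^{B+1}}$. Every reweighting factor in Step 3 is a power of two between $1$ and $2^\Gamma$, because $\lambda-e_j\le G_j\le\Gamma$ for the retained terms.

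By induction, the entries of $\hat a^\ell$ are integer multiples of $2^{-\ell2^B}$, with magnitude at most $(\eta\,2^{\Gamma+2^{B+1}})^\ell$. Thus every nonzero weight or activation $c$ has $|\mathrm{ex}(c)|\le E$.

Set $\mathrm{ex}(0)=-5E$. Nonzero contributions then have score at least $-2E$, and zero contributions have score at most $-3E$. So the top-$k$ rule returns the $k$ highest-scoring nonzero contributions, or all of them if there are fewer than $k$. The query coordinates lie in a set $\mathcal V$ of $O(E)$ integers, and they fit in words of $O(B+\log(\eta/\delta))$ bits.

In the uncapped process of Lemma 6, we likewise rank zero contributions last.

**Proof of Lemma 6.** Put $c_j=w_{ij}\hat a_j$, and consider only the indices with $c_j\ne0$. If there are fewer than $k$, the output is exact. Otherwise, let $z=\sum_jc_j$ and $Z=\sum_j|c_j|$. Note that $2^{e_j}\le|c_j|<4\cdot2^{e_j}$.

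For an integer $\beta$, let $C_\beta=\{j:e_j+G_j\ge\beta\}$. This set contains each $j$ independently with probability $p_j=\min\{1,2^{e_j-\beta}\}$. Define
$$Y_\beta=\sum_{j\in C_\beta}\frac{c_j}{p_j}.$$
The value $\lambda$ in Step 3 is one more than the $k$-th largest $e_j+G_j$. Hence $C_\lambda\subseteq J$, and the algorithm outputs $Y_\lambda$.

Fix $\beta$. The variable $Y_\beta-z$ is a sum of independent centered terms, and the terms with $p_j=1$ vanish. Every other term has magnitude at most $|c_j|/p_j<4\cdot2^\beta$ and variance at most $4\cdot2^\beta|c_j|$. Bernstein's inequality gives
$$\Pr(|Y_\beta-z|>\varepsilon Z)\le2\exp\Big(-\frac{\varepsilon^2Z}{4\cdot2^\beta(2+2\varepsilon/3)}\Big)\le2\exp\Big(-\frac{\varepsilon^2Z}{11\cdot2^\beta}\Big).$$

Let $\beta^*$ be the integer with $k/4<Z2^{-\beta^*}\le k/2$, and put $u=\varepsilon^2k/44\ge1$. The probability that $|Y_\beta-z|>\varepsilon Z$ for some $\beta\le\beta^*$ is at most
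$$\sum_{g\ge0}2e^{-2^gu}\le3e^{-u}.$$

Also $\mathbb E|C_{\beta^*}|\le Z2^{-\beta^*}\le k/2$. By the Chernoff bound, $|C_{\beta^*}|\ge k$ has probability at most $e^{-k/6}\le e^{-u}$. If $|C_{\beta^*}|<k$, then $\lambda\le\beta^*$. A union bound completes the proof. ∎

**Proof of Theorem 7.** Consider first the process with uncapped $G_j$. Apply Lemma 6 to each neuron, conditioning on the earlier layers. By the choice of $k$, each neuron fails with probability at most $\delta/(2\eta)$. The capped and uncapped processes agree unless some $G_j$ exceeds $\Gamma$, which has probability at most $\eta2^{-\Gamma-1}\le\delta/2$.

So with probability at least $1-\delta$, every neuron satisfies
$$\hat z_i=\sum_jw_{ij}\hat a_j+\xi_i\sum_j|w_{ij}\hat a_j|\qquad\text{for some }|\xi_i|\le\varepsilon.$$
Define $\tilde w_{ij}=w_{ij}\big(1+\xi_i\,\mathrm{sign}(w_{ij}\hat a_j)\big)$. Then $\hat z_i=\sum_j\tilde w_{ij}\hat a_j$ for every neuron. The output is therefore $f_{\tilde\theta}(a^1)$ with $\tilde\theta\in(1\pm\varepsilon)\theta$.

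For the cost, apply Theorem 5(a) to layer $\ell$, which has $N_\ell=\eta^\ell\eta^{\ell-1}$ and $M_\ell\le k\eta^\ell+\eta^{\ell-1}$. It covers every query in $\mathcal V^{\eta^{\ell-1}}$, so it covers every outcome of the capped process. By Cauchy–Schwarz,
$$\sum_\ell\sqrt{N_\ell M_\ell}\le\sqrt{N(k+1)\eta},$$
which is the stated bound.

The queries reaching a layer depend on the inputs and on the $G_j$, but not on any sketch, since selection is exact. Independent, identically distributed inputs with fresh $G_j$ therefore give i.i.d. queries. Any input stream gives a query stream independent of the priorities. Hence Theorem 5(b) and (c) apply as well. ∎

**Proof of Corollary 8.** Apply Theorem 7 with $\varepsilon'=\varepsilon/(2(L-1)\Delta)$, and condition on its success. Write $\Delta^\ell=\Delta^\ell(a^1)$. Define $\zeta_1=0$ and $\zeta_\ell=\Delta^\ell(\zeta_{\ell-1}+2\varepsilon')$. Since each $\Delta^\ell\ge1$, induction gives
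$$\zeta_\ell\le2(\ell-1)\varepsilon'\prod_{\ell'=2}^{\ell}\Delta^{\ell'}\le\varepsilon<1.$$

Suppose $\hat a^{\ell-1}\in(1\pm\zeta_{\ell-1})a^{\ell-1}$, which holds for $\ell=2$. Then
$$|\hat z^\ell_i-z^\ell_i|\le\big((1+\varepsilon')(1+\zeta_{\ell-1})-1\big)\sum_j|w^\ell_{ij}a^{\ell-1}_j|\le\zeta_\ell|z_i^\ell|.$$
Because $\zeta_\ell<1$, the values $\hat z^\ell_i$ and $z^\ell_i$ have the same sign. It follows that $\hat a^\ell\in(1\pm\zeta_\ell)a^\ell$. The case $\ell=L$ proves the claim. With nonnegative weights and inputs, every $\Delta^\ell$ equals $1$. ∎

### A.5 Results of Section 5.5

**Proof of Theorem 9.** Let $s=\lceil4eP/(mk)\rceil$. Since $P\ge mk$, we have $s\le12P/(mk)$. Since $P\le N/12$, we have $sk\le n$. Put $Q=\lfloor n/(sk)\rfloor$, so that $n/(2sk)\le Q\le n$.

Form $Qk$ disjoint groups of $s$ columns each. Consider the matrices in which every row has exactly one $1$ in each group and zeros elsewhere. Each has $q=mkQ$ ones, and there are $s^q$ such matrices.

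We use $Q$ fixed queries, each responsible for its own $k$ groups.

- In (a), the query is $2$ on its groups and $0$ elsewhere. The top $k$ edges of each row are exactly the ones in those groups.
- In (b), the query is $4^j$ on the $j$-th column of its group and $0$ elsewhere. The intervals $(1\pm\frac12)4^j$ are disjoint, so a correct answer locates the one in each row of that group.

In either case, correct answers to all $Q$ queries determine the matrix.

All $Q$ answers are correct with probability at least $1/2$. This remains true if the failure probability is only bounded on average over a uniform choice among these queries. Fix the scheme's randomness so that it succeeds on at least $s^q/2$ of the matrices.

Run the $Q$ queries in order, and record the result of each read of an entry not read before. Pad this record with zeros to length $QP$. The sketch and the record determine the whole run, so they determine the matrix whenever the scheme succeeds. The record has at most $q$ ones, and $QP\ge q$. Therefore
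$$\frac{s^q}2\le2^r\sum_{i\le q}\binom{QP}{i}\le2^r\Big(\frac{eQP}q\Big)^q=2^r\Big(\frac{eP}{mk}\Big)^q\le2^r\Big(\frac s4\Big)^q.$$
It follows that
$$r\ge2q-1\ge q\ge\frac{mn}{2s}\ge\frac{N\cdot mk}{24P}.$$
∎
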